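# Restarting and scaling limited memory Broyden class updates for nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the limited memory algorithm of Buhmann and Siegel that restarts when a new gradient lies almost in the stored subspace. We ask whether this test, which was designed to control rounding errors, makes the algorithm convergent on nonconvex functions. Assuming a bounded level set, a Lipschitz gradient and a two-sided Wolfe line search, we prove that the gradient norm falls below any $\epsilon>0$. This holds for every memory $m\ge2$ and every update from BFGS to DFP inclusive. If restarts that fall due early in a cycle are postponed rather than cancelled, then $O(\epsilon^{-4})$ iterations suffice, independently of the dimension. This order is attained for every $m$, by examples whose dimension depends on $\epsilon$. Finally, we show that scaling by a geometric mean of curvatures improves the bound to $O(\epsilon^{-3})$, which is sharp up to a logarithmic factor.

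**Keywords** Nonconvex optimization · Broyden class · Limited memory · Restarts · Worst case complexity

## 1 Introduction

We seek a stationary point of a continuously differentiable function $f$ of $n$ variables. We assume that the level set $\{x:f(x)\le f(x^0)\}$ has finite diameter $R$ and that $\nabla f$ is Lipschitz continuous on it with constant $L$. We put $F:=f(x^0)-\min f$. Convexity is not assumed.

For iterates $x^k$ with gradients $g^k$ we write

$$\delta^k:=x^{k+1}-x^k,\quad \gamma^k:=g^{k+1}-g^k,\quad \pi_k:=-(g^k)^T\delta^k,\quad \rho_k:=(\gamma^k)^T\delta^k .$$

The line search has to provide

$$f(x^{k+1})\le f(x^k)-c_1\pi_k,\qquad -c_2\pi_k\le (g^{k+1})^T\delta^k\le c_3\pi_k, \tag{1.1}$$

where $0<c_1<c_2<1$ and $0\le c_3<\infty$. The case $c_3=c_2$ gives the strong Wolfe conditions.

Buhmann and Siegel [1] keep the inverse second derivative approximation only on a subspace $S^k$ of dimension at most $m$. Their most successful limited memory method, Algorithm 8 of [1], takes the following form in exact arithmetic. Here $P^k$ is the orthogonal projection onto $S^k$, and $H^k$ is positive definite on $S^k$ and zero on its orthogonal complement. The numbers $\tau_k>0$ are specified below.

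**Algorithm 1** Let $x^0$, $m\ge2$, $0<C<1$ and $\epsilon>0$ be given, and set $k:=0$.

**Step 0** *Begin a cycle with $S^k:=\operatorname{span}\{g^k\}$ and $H^k:=\tau_kP^k$.*

**Step 1** *If $\|g^k\|\le\epsilon$ then stop. Else search along $-H^kg^k$ for a point $x^{k+1}$ satisfying (1.1). Store $\delta^k$ if the cycle has just begun or if $g^k$ was accepted.*

**Step 2** *Let $\eta_k$ be the distance of $g^{k+1}$ from $S^k$. If*

$$\eta_k>C\|g^{k+1}\|, \tag{1.2}$$

*accept $g^{k+1}$ and set $\tilde S:=S^k+\operatorname{span}\{q\}$, $\tilde H:=H^k+\tau_kqq^T$, where $q:=(I-P^k)g^{k+1}/\eta_k$. Else reject it. In that case, if the cycle has had at least $m$ iterations, increase $k$ by one and restart at Step 0; otherwise set $\tilde S:=S^k$, $\tilde H:=H^k$.*

**Step 3** *Let $\gamma$ be the projection of $g^{k+1}$ onto $\tilde S$ minus $P^kg^k$. With $\delta:=\delta^k$, $\Pi:=I-\delta\gamma^T/\rho_k$ and any $\psi_k\in[0,1]$, form*

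$$H_+:=\Pi\tilde H\Pi^T+\frac{\delta\delta^T}{\rho_k}-\psi_k\frac{\Pi\tilde H\gamma\gamma^T\tilde H\Pi^T}{\gamma^T\tilde H\gamma}. \tag{1.3}$$

**Step 4** *If $\dim\tilde S\le m$, set $S^{k+1}:=\tilde S$. Else let $S^{k+1}$ be an $m$-dimensional subspace of $\tilde S$ containing $g^{k+1}$ and the last $m-1$ stored steps. Set $H^{k+1}:=P^{k+1}H_+P^{k+1}$, increase $k$ by one and go to Step 1.*

Formula (1.3) is BFGS for $\psi_k=0$ and DFP for $\psi_k=1$. We treat two choices of $\tau_k$.

- *Fixed scaling*: $\tau_k$ is constant within each cycle and at least $\tau_*>0$. This covers $\tau_k\equiv1$, and also the initial scaling (3.2) of [1], for which $\tau_*=1/L$.
- *Geometric scaling*: $1/\tau_k$ is the geometric mean of the curvatures $\rho_j/\|\delta^j\|^2$ over the iterations $j\le k$ of the current cycle. This is the rule described before equation (2.48) of [1], applied to each cycle.

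The factor $\tau_k$ in Step 0 does not affect the search direction, so it may be chosen after the line search.

Quasi-Newton methods can fail under our assumptions. Powell [15] and Dai [4] gave nonconvex counterexamples, and Mascarenhas [13] gave one for BFGS with bounded level sets. Diao [6] has recently treated all Wolfe constants and L-BFGS with any memory, on a function whose level sets are unbounded. Liu et al. [11] show that DFP can fail even on a strongly convex function. Restarts are not automatically a cure, since the Beale–Powell restart algorithm can fail too [5].

The usual remedies filter the updates by a curvature condition [10, 12], or restart when the search direction is poorly aligned with the gradient [3]. Algorithm 1 does neither. Its test (1.2) protects a Gram–Schmidt process and involves neither the search direction nor the size of $H^k$. We know of no convergence theorem on nonconvex functions for this algorithm, or for the related methods of Gill and Leonard [8].

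In Sect. 2 we derive an identity that limits how fast the search direction can change while gradients are being accepted. In Sect. 3 we deduce that Algorithm 1 always stops. For a version in which early restarts are postponed rather than cancelled, we also obtain the bounds $O(\epsilon^{-4})$ with fixed scaling and $O(\epsilon^{-3})$ with geometric scaling. Section 4 shows that neither exponent can be reduced in a bound that is independent of $n$.

Two ideas are borrowed. Traces of $H^k$ and a recurrence for $1/(g^k)^TH^kg^k$ appear in Powell's analysis of DFP with exact searches on convex functions [14]. Gilbert and Nocedal [7] exploit, for conjugate gradient methods, the fact that long steps in slowly changing directions must leave a bounded set.

## 2 An identity for Broyden class updates

We call iteration $k$ *regular* if $g^{k+1}$ is accepted and either $g^k$ was accepted or $k$ begins a cycle. Then $g^k\in S^k$, the vector $\gamma$ of Step 3 is $\gamma^k$, and $S^{k+1}$ contains $g^{k+1}$ and $\delta^k$. We define

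$$\lambda_k:=(g^k)^TH^kg^k,\qquad v^k:=-\frac{H^kg^k}{\lambda_k}=\frac{\delta^k}{\pi_k},\qquad N^k:=H^k-\lambda_kv^k(v^k)^T .$$

Thus $(g^k)^Tv^k=-1$, the matrix $N^k$ is positive semidefinite, and $N^kg^k=0$. With $\theta:=1+c_3$, conditions (1.1) give

$$(1-c_2)\pi_k\le\rho_k\le\theta\pi_k,\qquad \sum_k\pi_k\le F/c_1. \tag{2.1}$$

Consider a regular iteration, drop the index $k$ and write $g_+:=g^{k+1}$. Let $\omega:=\pi/\rho\ge1/\theta$, so that $\delta=\omega\rho v$ and $\gamma^Tv=1/\omega$. We put

$$\tilde N:=N+\tau qq^T,\quad \mu:=\gamma^T\tilde N\gamma\ge\tau\eta^2,\quad u:=\tilde N\gamma/\mu,\quad M:=\tilde N-\mu uu^T .$$

The matrix $M$ is positive semidefinite and annihilates $g$, $\gamma$ and $g_+$. Moreover $\gamma^Tu=g_+^Tu=1$.

We have $\tilde H=M+\mu uu^T+\lambda vv^T$, $\Pi M=M$, $\Pi v=0$ and $\Pi u=u-\omega v=:p$. Hence (1.3) becomes

$$H_+=M+\nu pp^T+\rho\omega^2vv^T,\qquad \nu:=\mu-\frac{\psi\mu^2}{\mu+\lambda/\omega^2},$$

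and $0\le\psi\le1$ implies

$$0<\nu\le\mu,\qquad 1/\nu\le1/\mu+\omega^2/\lambda. \tag{2.2}$$

Define $\lambda_+$, $v_+$ and $N_+$ from $H_+$ and $g_+$ in the same way as $\lambda$, $v$ and $N$. Since $g_+^Tp=\omega$ and $g_+^Tv=1/\omega-1$, we find

$$\lambda_+=\nu\omega^2+\rho(1-\omega)^2,\qquad \lambda_+(v-v_+)=\nu\omega u+\rho(1-\omega)v. \tag{2.3}$$

The matrix $Z:=I+vg_+^T$ satisfies $ZM=M$, $Zp=u$ and $Zv=v/\omega$, and also $ZN_+=N_+$ and $Zv_+=v_+-v$. Computing $ZH_+Z^T$ from the two expressions for $H_+$ gives the identity

$$N_++\lambda_+(v_+-v)(v_+-v)^T+(\mu-\nu)uu^T=N+\tau qq^T+\rho vv^T. \tag{2.4}$$

Every change of $v$ is therefore paid for out of $N$. The next lemma shows that the deletion in Step 4 does not disturb this balance.

**Lemma 1** *Let iteration $k$ be regular, and define*

$$D_k:=\operatorname{tr}N^k-\operatorname{tr}N^{k+1}+\tau_k+\rho_k\|v^k\|^2,\quad w_k:=\frac{\theta^2}{\tau_k\eta_k^2},\quad \zeta_k:=w_k+\frac1{\lambda_k}-\frac1{\lambda_{k+1}} .$$

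*Then $D_k\ge0$, $\zeta_k\ge0$ and*

$$\|v^{k+1}-v^k\|\le\sqrt{2w_kD_k}+\sqrt{\zeta_k\rho_k}\,\|v^k\|. \tag{2.5}$$

*Proof* The projection $P:=P^{k+1}$ fixes $g_+$ and $v$. Hence $\lambda_{k+1}=\lambda_+$, $v^{k+1}=Pv_+$ and $N^{k+1}=PN_+P$. It follows that $\|v^{k+1}-v\|\le\|v_+-v\|$ and $\operatorname{tr}N^{k+1}\le\operatorname{tr}N_+$. The trace of (2.4) now gives

$$D\ge\lambda_+\|v_+-v\|^2+(\mu-\nu)\|u\|^2 .$$

Using $w\ge1/(\mu\omega^2)$, (2.2) and (2.3), we also have

$$\zeta\ge\frac1{\nu\omega^2}-\frac1{\lambda_+}\ge\frac{\rho(1-\omega)^2}{\lambda_+^2}.$$

If $\nu\ge\mu/2$, then $\lambda_+\ge1/(2w)$, so $\|v_+-v\|^2\le2wD$. If $\nu<\mu/2$, then $\|u\|^2\le2D/\mu$, and (2.3) yields

$$\|v_+-v\|\le\frac{\|u\|}{\omega}+\frac{\rho|1-\omega|}{\lambda_+}\|v\|\le\sqrt{2wD}+\sqrt{\zeta\rho}\,\|v\|. \qquad\square$$

We now bring in the diameter of the level set.

**Lemma 2** *Consider $K\ge1$ consecutive regular iterations, renumbered $0,\dots,K-1$. With all sums taken over these iterations, define*

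$$A:=\sum\frac{\|\delta^k\|^2}{\pi_k},\quad \Phi:=\sum\pi_k,\quad U:=\operatorname{tr}H^0+\sum\tau_k,\quad W:=\frac1{\lambda_0}+\sum w_k .$$

*Then*

$$A^2\le6R^2W(U+\theta A). \tag{2.6}$$

*If in addition $\|g^{k+1}\|>\epsilon$ on these iterations, then $L\|\delta^k\|\ge\eta_k\ge C\epsilon$ and*

$$A\ge\frac{(C\epsilon)^2K^2}{L^2\Phi}. \tag{2.7}$$

*Proof* Put $v^{-1}:=0$. Summation by parts gives

$$A=\sum(\delta^k)^Tv^k=\sum(x^K-x^k)^T(v^k-v^{k-1})\le R\Big(\|v^0\|+\sum\|v^{k+1}-v^k\|\Big).$$

By (2.1) we have $\sum\rho_k\|v^k\|^2\le\theta A$. The sums of $D_k$ and $\zeta_k$ telescope, so

$$\lambda_0\|v^0\|^2+\sum D_k\le U+\theta A,\qquad\sum\zeta_k\le W .$$

Hence (2.5) and the Cauchy–Schwarz inequality imply

$$A\le R\Big(\sqrt{2W(U+\theta A)}+\sqrt{W\theta A}\Big).$$

This proves (2.6), as $(1+\sqrt2)^2<6$.

Because $g^k\in S^k$, we have $\eta_k\le\|\gamma^k\|\le L\|\delta^k\|$. Now (1.2) and $\sum1/\pi_k\ge K^2/\Phi$ give (2.7). $\square$

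## 3 Global convergence and iteration bounds

A cycle begins with a steepest descent step, for which

$$(1-c_2)\pi_k\le\rho_k\le L\|\delta^k\|^2=L\pi_k^2/\|g^k\|^2 .$$

By (2.1), the number of cycles that begin with $\|g^k\|>\epsilon$ is therefore at most

$$\frac{LF}{c_1(1-c_2)\epsilon^2}. \tag{3.1}$$

It remains to limit the length of a cycle. For geometric scaling we use Carleman's inequality [9], which states that positive numbers $a_j$ satisfy

$$\sum_{k=1}^K(a_1\cdots a_k)^{1/k}\le3\sum_{k=1}^Ka_k .$$

It applies both to the curvatures and to their reciprocals. For sums over any initial part of a cycle we thus have

$$\sum\tau_k\le\frac3{1-c_2}\sum\frac{\|\delta^k\|^2}{\pi_k},\qquad \sum\frac1{\tau_k}\le3\theta\sum\frac{\pi_k}{\|\delta^k\|^2}. \tag{3.2}$$

**Theorem 1** *Let $f$ satisfy the assumptions of Sect. 1, and use fixed or geometric scaling. Then Algorithm 1 stops after finitely many iterations, for every $\epsilon>0$, $m\ge2$, $C\in(0,1)$ and $\psi_k\in[0,1]$, and for all steps satisfying (1.1).*

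*Proof* Suppose that it does not stop. By (3.1) there is a last cycle, which is infinite. After $m$ iterations of this cycle any rejection would cause a restart, so from some point on all iterations are regular.

We apply Lemma 2 from that point and let $K\to\infty$. Since $\Phi\le F/c_1$, inequality (2.7) shows that $A/K\to\infty$.

With fixed scaling, $U$ and $W$ are $O(K)$, so (2.6) gives $A=O(K)$. With geometric scaling, (3.2) and $\|\delta^k\|\ge C\epsilon/L$ give $U=O(1+A)$ and $W=O(1)$; the finitely many earlier iterations contribute only constants. Then (2.6) gives $A=O(1)$. Both cases are contradictory. $\square$

Algorithm 1 forgets a rejection that occurs before the $m$th iteration of a cycle. For a quantitative result we let it remember. The following version still restarts at most once in $m$ iterations.

**Algorithm 2** *As Algorithm 1, except that a cycle in which a gradient was rejected before the $m$th iteration is ended by a restart after its $m$th iteration.*

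**Theorem 2** *Under the assumptions of Theorem 1, the number of iterations of Algorithm 2 is at most*

$$cF\left(\frac{L^2R^2}{\tau_*\epsilon^4}+\frac{L^2R}{\epsilon^3}+\frac{mL}{\epsilon^2}\right)\quad\text{with fixed scaling,}$$

$$cF\left(\frac{L^2R}{\epsilon^3}+\frac{mL}{\epsilon^2}\right)\quad\text{with geometric scaling,}$$

*where $c$ depends only on $c_1$, $c_2$, $c_3$ and $C$.*

*Proof* Consider a cycle whose first $K\ge1$ iterations are regular with $\|g^{k+1}\|>\epsilon$, and apply Lemma 2 to them. We have $\operatorname{tr}H^0=\tau_0$ and $1/\lambda_0\le\theta^2/(\tau_0C^2\epsilon^2)$. Therefore

$$U\le2\sum\tau_k,\qquad W\le\frac{2\theta^2}{(C\epsilon)^2}\sum\frac1{\tau_k}.$$

With fixed scaling $\tau$, inequality (2.6) for $a:=A/K$ reads

$$a^2\le\frac{12\theta^2R^2(2\tau+\theta a)}{\tau(C\epsilon)^2}.$$

Solving for $a$ and using (2.7), we obtain

$$K\le\frac{L^2\Phi\,a}{(C\epsilon)^2}\le L^2\Phi\left(\frac{12\theta^3R^2}{\tau(C\epsilon)^4}+\frac{5\theta R}{(C\epsilon)^3}\right).$$

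With geometric scaling, (3.2) gives $U\le6A/(1-c_2)$ and $W\le6\theta^3L^2\Phi/(C\epsilon)^4$. Thus (2.6) implies $A\le cR^2L^2\Phi/\epsilon^4$. Inequality (2.7) then implies $K\le cL^2R\Phi/\epsilon^3$, with another constant $c$.

Both bounds are linear in $\Phi$, so they can be added over the cycles by (2.1). After its maximal initial part of this kind, which may be empty, a cycle has at most $m$ further iterations. By (3.1) these account for the terms in $m$. $\square$

We make three observations.

- Only two properties of the deletion have been used: it compresses $H_+$ by an orthogonal projection, and it retains $g^{k+1}$ and $\delta^k$. Any other choice of the remaining $m-2$ vectors is covered.
- The restarts cannot simply be omitted. In two variables, once $g^1$ has been accepted, the method without restarts is the full Broyden method. For $\psi_k\equiv1$ and small $C>0$ it therefore fails on the example of [11, Corollary 8].
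- With geometric scaling, the sum $W$ is bounded in terms of the reduction in $f$ rather than the number of iterations. This is the source of the better exponent.

## 4 Derivation of worst case examples

The exponents of Theorem 2 exceed the exponent 2 of steepest descent. We now show that they belong to the method and not to our proof.

**Theorem 3** *Fix $m\ge2$, $C\in(0,1)$, the constants in (1.1) and any $\psi_k\in[0,1]$. There is a constant $c$ such that, for every sufficiently small $\epsilon$, there exist a dimension $n$, a function $f\in C^\infty(\mathbb R^n)$, a starting point with $L,R,F\le c$, and steps satisfying (1.1), for which Algorithms 1 and 2 with $\tau_k\equiv1$ take at least $\epsilon^{-4}/c$ iterations. The same statement holds for geometric scaling with $\epsilon^{-3}/(c\log(1/\epsilon))$ iterations.*

As in [2, 13], we prescribe iterates and gradients first and interpolate afterwards. We begin with a single cycle. Let $J$ be a large integer; constants in $O(\cdot)$ are independent of $J$. Let $e_0$ be a unit vector, and put $\xi(x):=e_0^Tx$, $\beta:=C/2$ and $s:=\sqrt{1-\beta^2}$.

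**Lemma 3** *For either scaling of Theorem 3 and all large $J$, there are points $x^0=0,\dots,x^K$ and vectors $g^0=-e_0,\dots,g^K$ that form one cycle of Algorithm 1. They satisfy $(g^{k+1})^T\delta^k=0$, only $g^K$ is rejected, $K\ge m$, and the following statements hold.*

(a) *$1\le\|g^k\|=O(1)$, $\|x^k\|=O(J)$ and $\xi(x^K)\ge J$.*

(b) *For $k<l$, the distance $\|x^l-x^k\|$ is bounded away from zero uniformly in $J$, and $\rho_k+\dots+\rho_{l-1}=O(\|x^l-x^k\|^2)$.*

(c) *If $\tau_k\equiv1$, then $K\ge J^2$ and $\sum\rho_k=O(1)$. With geometric scaling, $K\ge J$ and $\sum\rho_k=O(\log J)$.*

(d) *All $x^k$, and all $g^k$ with $k<K$, lie in a subspace $E$. Moreover $g^K=s\hat w+\beta e_*$, where $\hat w\in E$ and $e_*\perp E$ are unit vectors and $\hat w\perp e_0$.*

*Proof* Since $\omega=1$, we have $\delta^k=\rho_kv^k$, where we are free to choose $\rho_k>0$. Equations (2.3) and (2.4) reduce, for every $\psi$, to

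$$v_+=v-u,\qquad N_+=M+\rho vv^T. \tag{4.1}$$

We group the iterations into blocks of $m$. Let $y_i$ be the vector $v$ at the start of block $i$, so $y_0=e_0$. Given numbers $r_i$ with $r_0=1$ and $|r_i|\ge1$, we shall keep $\hat y_i:=y_i/r_i$ within the bounds

$$\tfrac12\le\xi(\hat y_i)\le\|\hat y_i\|\le2. \tag{4.2}$$

We use two parameters, $h\ge1$ and $\eta\ge\max\{2,\sqrt m\}$. Every step will have $|\xi(\delta^k)|\in\{h,2h\}$.

*One block.* Write $y:=y_i$. Let $e_1,\dots,e_m$ be new orthonormal vectors, orthogonal to everything used so far. The first $m-1$ new gradients of the block are $\eta e_1,\dots,\eta e_{m-1}$. They are accepted, and by (4.1) the directions of the block are

$$v_j=y-(e_1+\dots+e_j)/\eta,\qquad 0\le j\le m-1 .$$

All of them have $\xi(v_j)=\xi(y)$, so in this block

$$\frac h{2|r_i|}\le\rho\le\frac{4h}{|r_i|}. \tag{4.3}$$

Meanwhile Step 4 deletes the steps of the previous block. These nested projections compress the matrix $N^{\rm old}$, present at the start of the block, onto the line through $y$. On the last iteration of the block we therefore have $S=\operatorname{span}\{y,e_1,\dots,e_{m-1}\}$ and, numbering $\rho$ within the block,

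$$N=\sigma yy^T+\sum_{j=0}^{m-2}\rho_jv_jv_j^T,\qquad\sigma:=\frac{y^TN^{\rm old}y}{\|y\|^4}.$$

Let $\Gamma:=\sigma+\sum_{j\le m-2}\rho_j$, and let $\bar v$ be the mean of $y,v_0,\dots,v_{m-2}$ with these weights. Put $T_i:=\Gamma r_i^2$. The last gradient of the block is

$$g_+:=b\left(\eta e_{m-1}+y/\|y\|^2\right)+\eta e_m .$$

It satisfies $g_+^Tv_{m-1}=0$, and $g_+^Tv_j=b$ for $j\le m-2$. Hence, with $\mu=\Gamma b^2+\tau\eta^2$, $t:=\Gamma b/\mu$ and $\kappa:=bt$,

$$v_+=v_{m-1}-t\bar v-(1-\kappa)e_m/\eta .$$

We want $t=1-r_{i+1}/r_i$. Write $\Delta_i:=r_{i+1}-r_i$, and let $\tau_{(i)}$ be the value of $\tau$ on this iteration. The requirement is met if

$$\kappa(1-\kappa)=\frac{\tau_{(i)}\eta^2\Delta_i^2}{T_i},\qquad \mu=\frac{\tau_{(i)}\eta^2}{1-\kappa},\qquad b=-\frac{\mu r_i\Delta_i}{T_i}. \tag{4.4}$$

We show below that (4.4) has a solution with $\kappa\le1/20$ and $|b|\le(1-C)/20$. Then $\|g_+\|\le(2-C)\eta$, and $g_+$ is accepted because $C(2-C)<1$.

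The direction that Step 4 now deletes is orthogonal to $v_1,\dots,v_{m-1}$ and $g_+$. It is

$$z=\eta e_1+y/\|y\|^2+\chi e_m,\qquad\text{where }|\chi|\le2\eta|b| .$$

As $0\le z^T\bar v\le1$, we have $|z^Tv_+|\le|t|+2|b|$, while $\|z\|\ge\eta$. The next block starts with $y_{i+1}=v_+-z\,z^Tv_+/\|z\|^2$. Its last coordinate satisfies

$$|e_m^Ty_{i+1}|\ge\frac{1-3\kappa-4b^2}{\eta}\ge\frac1{2\eta}. \tag{4.5}$$

In particular the stored steps remain linearly independent.

The coefficient of $y$ in $y_{i+1}$ is $1-t+O((1+|t|)/(\eta^2\|y\|^2))$. The remainder lies in $\operatorname{span}\{e_1,\dots,e_m\}$ and has norm $O((1+|t|)/\eta)$. With $\varphi_i:=\eta^{-2}(r_i^{-2}+r_{i+1}^{-2})$, this says that

$$\hat y_{i+1}=(1+O(\varphi_i))\,\hat y_i+\text{a vector of norm }O(\sqrt{\varphi_i})\text{ in the new coordinates}. \tag{4.6}$$

The matrix $N-\Gamma\bar v\bar v^T$ is positive semidefinite and annihilates $g_+$. Therefore

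$$N_+\succeq M\succeq\Gamma(1-\kappa)\,\bar p\bar p^T,\qquad \bar p:=\bar v-be_m/\eta .$$

The vector $\bar p/r_i$ also has the form of the right-hand side of (4.6). Hence $(\bar p/r_i)^T\hat y_{i+1}/\|\hat y_{i+1}\|^2=1+O(\varphi_i)$. Using $\kappa T_i=\mu\Delta_i^2$, and (4.3) for the first step of the next block, we obtain

$$T_{i+1}\ge(1-O(\varphi_i))\left(T_i-\mu\Delta_i^2\right)+h|r_{i+1}|/2,\qquad T_0\ge h/2. \tag{4.7}$$

*The induction over blocks.* The constants in (4.6) and (4.7) depend only on $m$. So there is a constant $c_m$ such that

$$\eta^2\ge c_m\sum_ir_i^{-2} \tag{4.8}$$

preserves (4.2) and keeps every product of the factors $1-O(\varphi_i)$ above $1/2$. Suppose also that, for every block but the last,

$$\eta^2\Big(\sum_{j\le i}\tau_{(j)}\Delta_j^2+\tau_{(i)}|r_i\Delta_i|\Big)\le\frac{(1-C)h}{200}\sum_{j\le i}|r_j|. \tag{4.9}$$

On the earlier blocks $\mu\le2\tau_{(j)}\eta^2$, so (4.7) gives

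$$T_i\ge\left(\tfrac14-\tfrac1{100}\right)h\sum_{j\le i}|r_j|\ge\tfrac h5\sum_{j\le i}|r_j| .$$

Thus the right-hand side of the first equation in (4.4) is at most $1/40$. Its smaller root has $\kappa\le1/20$, and then $|b|\le(1-C)/20$, as required.

*The case $\tau_k\equiv1$.* We use sweeps $\ell=0,\dots,2J$, each of $J$ blocks. In sweep $\ell$ the numbers $r$ have the sign $(-1)^\ell$. For $0\le i<J$ their moduli are

$$|r_{\ell J+i}|=\begin{cases}\min\{(i+1)^2,\ J^{4/3}(J-i)^{2/3}\},&\ell=0,\\ J,&\ell\ge1,\ i=0,\\ J^{4/3}\min\{i,J-i\}^{2/3},&\ell\ge1,\ i\ge1.\end{cases}$$

The sum of $1/|r|$ is $O(1)$ on sweep 0 and $O(1/J)$ on each other sweep. So (4.8) holds with a constant $\eta$, and (4.3) gives (c).

With $d:=\min\{i+1,J-i\}$ we have $|r|\le J^{4/3}d^{2/3}$ and $|\Delta|=O(J^{4/3}d^{-1/3})$. Hence $|r\Delta|$, and the sum of $\Delta^2$ over a sweep, are $O(J^3)$. The sum of $|r|$ over a sweep, or over the first half of sweep 0, is at least a fixed multiple of $J^3$. Within that first half $r_i=(i+1)^2$, and both the bracket and the right-hand sum in (4.9) are of order $(i+1)^3$. Therefore (4.9) holds for a large constant $h$.

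We choose the steps so that $\xi(x^k)$ runs through $0,2h,\dots,2h(mJ-1)$ on even sweeps and through $h(2mJ-1),\dots,3h,h$ on odd sweeps. The final point has $\xi(x^K)=h(2mJ-1)$ and is counted as the start of sweep $2J+1$.

By (4.2) and (4.6), the sequence $v^k/\xi(v^k)$ has total variation $O(\sum1/|r_i|)=O(1)$. Summation by parts in $x^l=\sum_{k<l}\xi(\delta^k)\,v^k/\xi(v^k)$ gives $\|x^l\|=O(J)$. This proves (a).

Points in the same or in adjacent sweeps differ in $\xi$ by at least $h$. Now let $x^l$ lie in sweep $\ell$, and $x^k$ in sweep $\ell-2$ or earlier. One of the first points of sweeps $\ell-1$ and $\ell$, say $x'$, has $|\xi(x^l-x')|\ge hJ$. It begins a block $i$ with $|r_i|=J$.

Let $e$ be the last coordinate vector of block $i-1$, so $e^Tx^k=e^Tx'=0$. Every later direction is a multiple of $y_i$ plus a vector in newer coordinates. Hence, by (4.2) and (4.5),

$$|e^T(x^l-x^k)|=\frac{|e^Ty_i|}{|\xi(y_i)|}\,|\xi(x^l-x')|\ge\frac h{4\eta}.$$

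Together with $\sum\rho_k=O(1)$, this proves (b).

*Geometric scaling.* We use only sweep 0, with the same values of $\xi(x^k)$, with $h=1$, and with $r_i:=\max\{1,i/i_0\}$ for an integer $i_0$. Then $\sum r_i^{-2}\le3i_0$, so $\eta^2:=3c_mi_0$ satisfies (4.8).

In block $i$ we have $\|\delta\|^2/\rho=\rho\|v\|^2\le20r_i$. As $r_i$ is nondecreasing, $\tau_{(i)}\le20r_i$. The left-hand side of (4.9) vanishes for $i<i_0$, and otherwise it is at most $120c_mi^2/i_0^2$. The right-hand side is at least $(1-C)i^2/(400i_0)$. So (4.9) holds for a large constant $i_0$.

Every step has length $O(1)$, has $\rho\le4$, and increases $\xi$ by at least one. Moreover $\sum1/r_i=O(\log J)$. This gives (a)–(c).

*The restart.* In the last block of either construction we change the last gradient. Put $y_\perp:=y-\xi(y)e_0$, and let $\hat w$ be the unit vector along $\eta e_{m-1}+y_\perp/\|y_\perp\|^2$. It is orthogonal to $e_0$ and to $v_{m-1}$.

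By (4.5) for block 0, $\|y_\perp\|$ is at least a fixed multiple of $|\xi(y)|$, which tends to infinity with $J$. Hence $\|\hat w-e_{m-1}\|\to0$. For large $J$ the unit vector $g^K:=s\hat w+\beta e_m$ is therefore within distance $C$ of $S$, and is rejected. Taking $e_*:=e_m$, and letting $E$ be the span of all other coordinate vectors, gives (d). $\square$

*Proof of Theorem 3* We join $Q$ congruent copies of the cycle. Here $Q:=J^2$ if $\tau_k\equiv1$, and $Q:=\lfloor J^2/\log J\rfloor$ for geometric scaling.

Take orthonormal vectors $\hat e_j$ and put $a_j:=(\hat e_{j+3}-\hat e_j)/\sqrt2$. Any three consecutive $a_j$ are orthonormal, and any sum of consecutive $a_j$ has norm at most $\sqrt3$. We define

$$G_j:=\beta g^0\otimes a_j+s\hat w\otimes a_{j-1},$$

and linear maps $V_j$ on $E+\operatorname{span}\{g^K\}$ by

$$V_jg^0:=G_j,\qquad V_jg^K:=G_{j+1},\qquad V_jx:=x\otimes a_j\quad(x\in E,\ x\perp e_0).$$

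By Lemma 3(d) these maps preserve inner products. For $0\le j<Q$ and $0\le k<K$ we prescribe the gradient $V_jg^k$ at the point

$$X_{j,k}:=\sum_{i<j}V_ix^K+V_jx^k .$$

We let the function value start at zero and fall by $\rho_k=\pi_k$ on each step. As $V_jg^K=V_{j+1}g^0$, these data form consecutive cycles of both algorithms, and (1.1) holds. The sums of the $a_j$ are bounded, so $\|X_{j,k}\|=O(J)$. The total reduction in the function value is $O(J^2)$.

We claim that the points are uniformly separated, and that any two function values differ by at most a constant times the squared distance of their points. Within one copy this is Lemma 3(b).

For adjacent copies, note that $(V_jx)^TV_{j+1}x'=s(\hat w^Tx)\,(g^0)^Tx'$ for $x,x'\in E$. Hence

$$\|X_{j+1,l}-X_{j,k}\|^2\ge(1-s)\left(\|x^K-x^k\|^2+\|x^l\|^2\right),$$

and (b) applies again. If $j'\ge j+2$, the component of $X_{j',l}-X_{j,k}$ along $e_0\otimes\hat e_{j+1}$ has modulus $\beta\xi(x^K)/\sqrt2\ge\beta J/\sqrt2$. This proves the claim.

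We extend the data affinely to closed balls about the points, of a fixed radius less than a third of their least distance. We then use the theorem of Wells [16]. It states that values $f(x)$ and vectors $G(x)$ on a closed set extend to a function with $\Lambda$-Lipschitz gradient, provided that all pairs $x,y$ in the set satisfy

$$f(y)\le f(x)+\tfrac12(G(x)+G(y))^T(y-x)+\tfrac\Lambda4\|y-x\|^2-\tfrac1{4\Lambda}\|G(y)-G(x)\|^2 .$$

Our claim and the bounded gradients provide this condition with $\Lambda$ independent of $J$.

Let $B$ be a ball about the origin, of radius $O(J)$, that contains all the small balls. We add $\Lambda\operatorname{dist}(x,B)^2$ to the extension and convolve with a smooth radial kernel of small support. The data at the points $X_{j,k}$ are unchanged. Since the extension is at least $-\|x\|-\Lambda\|x\|^2/2$, the resulting $C^\infty$ function has $L=O(1)$, $R=O(J)$ and $F=O(J^2)$.

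Finally we replace $f(x)$ by $f(Jx)/J^2$. This divides all iterates and gradients by $J$, and leaves $H^k$, $\tau_k$, (1.1) and (1.2) unchanged. Now $L$, $R$ and $F$ are $O(1)$, and the first $QK$ gradients have norm at least $1/J$. The choice $J:=\lfloor1/(2\epsilon)\rfloor$ and Lemma 3(c) complete the proof. $\square$

## 5 Conclusions/observations

The test that protects the orthogonalization in [1] also secures convergence on nonconvex functions with a bounded level set, for BFGS, DFP and all updates between them. It does so without enforcing an angle condition. In the first example of Sect. 4, the cosine between the search direction and the negative gradient becomes as small as $O(\epsilon^2)$.

The geometric mean was proposed in [1] as a heuristic. Theorems 2 and 3 show that, in Algorithm 2, it lowers the dimension-free worst case exponent from 4 to 3. These are statements about the worst acceptable steps, and we have made no numerical comparison.

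Theorem 1 gives $\liminf\|g^k\|=0$ when the stopping test is removed, and we do not claim that the whole sequence of gradients tends to zero. For Algorithm 1 itself, the upper bounds of Theorem 2 are proved only for runs in which no early rejection occurs. We also leave open whether the upper bound on the slope in (1.1) can be dropped, and whether the logarithm in Theorem 3 is necessary.
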